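# A Sharp Memory Threshold for Recollection Learning in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, limited memory, backward induction

JEL Classification: C73, D83

## Abstract

In Pak's simple recollection model, a player values an action by recalling one of its past payoffs at random. Play then converges to a subgame-perfect Nash equilibrium (SPNE) in finite perfect-information games without chance moves or relevant ties. We ask how much of the past can be discarded. Suppose an action taken $n$ times retains only its last $m(n)$ payoffs, where $m$ grows in steps of at most one and $m(n)=n^{o(1)}$. For games of depth at most $d\ge3$, the critical memory is
$$\frac{\log n}{2\,\ell_{d-1}(n)},$$
where $\ell_k$ is the $k$-times iterated logarithm. If memory is eventually larger than this by a constant factor, play converges to a SPNE in every such game. If it is eventually smaller by a constant factor, there is a generic common-interest game of depth $d$ in which the frequency of SPNE play tends to zero almost surely. When memory is asymptotic to a fixed positive fraction of the threshold, we also find the exact worst-case growth exponent of the number of SPNE plays.

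## 1 Introduction

Very simple players can learn backward induction. In the simple recollection model of Pak [9], each action has an urn holding one card for every payoff it has produced, together with a wild card that stands for a faulty memory. The mover draws a card for each available action and takes the action with the best draw. Pak shows that play converges to a SPNE, and reads this as evidence that subgame perfection may need very little rationality.

These players compute almost nothing, but they store everything. The convergence argument uses this. Its key condition, (A4) in [9], asks that valuations follow any payoff whose long-run frequency tends to one. If only the last $m(n)=o(n)$ payoffs are kept, a stream of payoffs can have this property and still fill the urn with other payoffs infinitely often. The argument therefore does not settle whether any sublinear memory is enough.

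This paper locates the amount of memory needed. For $d\ge3$, write $L_d(n)=\log n/\ell_{d-1}(n)$, and suppose $m(n)\sim cL_d(n)$. Consider games of depth at most $d$ with no chance moves and no relevant ties.

- If $c>1/2$, play converges to a SPNE in every such game. Almost surely, at most $t^{1/2+o(1)}$ of the first $t$ plays are not SPNE paths.
- If $0<c<1/2$, then in the worst such game only $t^{2/(3-2c)+o(1)}$ of the first $t$ plays are SPNE paths, almost surely. This exponent is exact.

So logarithmic memory suffices at every depth, while no bounded memory suffices at depth three. Each further move raises the order of the requirement.

The closest work is [9] and its published version, Pak and Xu [10], which give general sufficient conditions for convergence. Jehiel and Samet [6] show that remembering the last payoff is enough for a player who can force a win in a win-lose game. For general payoffs they average over the whole past. The cumulative rule of Laslier and Walliser [7] also uses the whole past. We know of no earlier threshold of the kind found here.

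The ingredients of our model are familiar. Choosing by one sampled payoff per action is the procedure of Osborne and Rubinstein [8], and sampling from a window of recent history appears in Young [11]. Huck and Sarin [5] study limited memory in normal-form games. Fudenberg, Lanzani, and Strack [3] study agents who recall a random finite part of their experience. In an evolutionary model, Hart [4] shows that large populations lead to backward induction. Our counterexample uses a chain-shaped tree of the kind that Coquelin and Munos [1] used to show that tree search can be slow. Here the failure is permanent. The estimates of the largest number of errors in a logarithmic window are in the spirit of Erdős and Rényi [2].

Section 2 sets up the model. Section 3 states the results for players who recall one payoff per action and explains the mechanism. Section 4 concludes. Appendix A gives the proofs for a wider class of rules, which recall any fixed number of payoffs. Appendix B contains two standard probability bounds.

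## 2 The Model

A finite perfect-information game $\mathcal G$ without chance moves is played in periods $t=1,2,\dots$. Let $A$ be its set of actions, $A_z$ the actions at node $z$, $\zeta(a)$ the node following action $a$, and $\mathcal G_z$ the subgame starting at $z$. The *height* of $z$ is the largest number of moves in a play of $\mathcal G_z$. The *depth* of $\mathcal G$ is the height of its root.

As in [9], $\Gamma$ is the class of games without relevant ties: if one player is indifferent between two terminal nodes, all players are. In such a game, backward induction assigns a unique payoff vector $u^*(z)$ to each node. An action $a\in A_z$ is *optimal* if $u^*(\zeta(a))=u^*(z)$. Every other action has a strictly lower backward-induction value for the mover. A play of $\mathcal G_z$ is a SPNE path exactly when all its actions are optimal. Any other play is called an *error* of $\mathcal G_z$.

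A *memory schedule* is a function $m$ from the positive integers to the positive integers. After an action has been taken $n\geq1$ times, its urn holds $m(n)$ cards. They show its owner's payoffs on the last $m(n)$ of those occasions. Initially the urn is empty.

At each visit to a node, the available actions are valued independently. For an action $a$ that has been taken $n$ times:

- with probability $1/(n+1)$, a *wild card* is drawn, and the valuation is a fresh draw from a fixed distribution $F_a$ with full support on $\mathbb R$;
- otherwise, the valuation is the payoff on a uniformly drawn card, which is returned to the urn.

The mover takes an action with the highest valuation. Ties are broken by a fixed lottery, possibly degenerate, that depends only on the set of tied actions. For $m(n)=n$ this is the simple recollection model.

## 3 Recollection with Limited Memory

We use two assumptions on the schedule.

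**Assumption (M1).** *$m(1)=1$, and $m(n)\le m(n+1)\le m(n)+1$ for all $n$.*

**Assumption (M2).** *$m(n)=n^{o(1)}$.*

Assumption (M1) says that capacity never shrinks and discarded cards never return. It is in force throughout. Assumption (M2) restricts attention to short memories. Put
$$\ell_1(n)=\log n,\qquad \ell_{k+1}(n)=\log\ell_k(n),\qquad L_d(n)=\frac{\ell_1(n)}{\ell_{d-1}(n)}.$$
These functions are used only for large $n$.

### 3.1 An Example

The *chain game* $\mathcal C_d$ has decision nodes $z_d,\dots,z_1$, with root $z_d$. At $z_k$ the mover may *stop*, which gives every player $k$, or *continue* to $z_{k-1}$. Continuing at $z_1$ gives every player $d+1$. The nodes may be assigned to players in any way, including all to one player.

```
 z_3 ------ z_2 ------ z_1 ------ 4
  |          |          |
  3          2          1
```
Figure 1: The game $\mathcal C_3$

There are no payoff ties. The unique SPNE is to continue everywhere, and it gives everyone the highest payoff.

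### 3.2 Main Results

**Theorem 1.** *Let $d\ge3$. Assume (M1), (M2), and $\liminf m(n)/L_d(n)>1/2$. In every $\mathcal G\in\Gamma$ of depth at most $d$, the probability of playing a SPNE path tends to one. Almost surely, at most $t^{1/2+o(1)}$ of the first $t$ plays are errors.*

The next theorem shows that the required memory cannot be lowered by any constant factor.

**Theorem 2.** *Let $d\ge3$. Assume (M1) and $\limsup m(n)/L_d(n)\le c$, where $0\le c<1/2$. In $\mathcal C_d$, almost surely, the first mover continues in at most $t^{2/(3-2c)+o(1)}$ of the first $t$ periods. In particular, the frequency of the SPNE path tends to zero almost surely.*

Below the threshold, no game of the same depth has a smaller exponent than the chain.

**Theorem 3.** *Let $d\ge3$. Assume (M1), (M2), and $\liminf m(n)/L_d(n)\ge c$, where $0<c\le1/2$. In every $\mathcal G\in\Gamma$ of depth at most $d$, almost surely, at least $t^{2/(3-2c)-o(1)}$ of the first $t$ plays are SPNE paths.*

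Since $L_d=o(L_{d+1})$ and $L_d=o(\log n)$, Theorems 1 and 2 give the following.

**Corollary 4.** *Assume (M1).*

*(i) If $m$ is bounded, the frequency of SPNE play in $\mathcal C_3$ tends to zero almost surely.*

*(ii) If $m\sim L_d$ with $d\geq3$, the conclusions of Theorem 1 hold in every game in $\Gamma$ of depth at most $d$. In $\mathcal C_{d+1}$, the frequency of SPNE play tends to zero almost surely.*

*(iii) If $m(n)\sim\log n$, the conclusions of Theorem 1 hold in every game in $\Gamma$.*

Theorems 1–3 are the case $r=1$ of Theorems 6–8 in Appendix A.

### 3.3 Intuition for the Threshold

This subsection is informal. Consider $\mathcal C_3$ after the first mover has continued about $n$ times, and write $m=m(n)$.

Wild cards make the last mover stop about $\sqrt n$ times. Each stop puts one low card in the urn for continuing at $z_2$. When the mover at $z_2$ draws this card, she stops. But an urn changes only when its action is taken, so the card stays where it is. With probability about $m^{-m}$, she draws it $m$ times in a row.

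Such a run fills the first mover's urn for continuing with low cards. Only a wild card can now make him continue, and once he is experienced with both actions, this takes about $n$ periods.

If $m\sim c\log n/\log\log n$, then $m^{-m}=n^{-c+o(1)}$. For $c>1/2$, these traps occur finitely often. For $c<1/2$, there are about $n^{1/2-c}$ of them, and together they last about $n^{3/2-c}$ periods. This is far more than the $n$ periods in which he continues.

In a longer chain, the run can be built in stages. An urn with $j$ low cards produces $j'$ consecutive stops with probability about $(j/m)^{j'}$. Over $n$ plays, one therefore sees runs of length about $\log n/\log(m/j)$. Starting from $j=1$, the runs at successive heights have lengths of order
$$\frac{\log n}{\ell_2(n)},\quad \frac{\log n}{\ell_3(n)},\quad\dots,\quad\frac{\log n}{\ell_{d-1}(n)}.$$
The first mover's memory must outlast the final run.

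## 4 Concluding Remarks

Learning by recollection survives the loss of all but a sublogarithmic number of past payoffs. The obstacle to going further is the feature that makes exploration endogenous: an unused action keeps its valuation distribution. A misleading card discourages the very choices that would remove it.

Appendix A shows that the order $L_d$ is unchanged if players recall any fixed number of random cards and combine them into a value between the smallest and the largest. The negative result does not cover rules that inspect the entire urn, such as taking its median. We also leave open whether play converges when $m\sim L_d/2$, where lower-order terms may matter.

## A General Recollection Rules

Fix an integer $r\ge1$ and a function $\phi:\mathbb R^r\to\mathbb R$ with
$$\min_i x_i\le\phi(x_1,\dots,x_r)\le\max_i x_i .$$
When no wild card is drawn, the player now draws $r$ cards uniformly with replacement and applies $\phi$ to them. Everything else is as in Section 2, which is the case $r=1$. All games below belong to $\Gamma$.

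Attach independent randomness to each pair consisting of a node and a visit number. The successive plays of $\mathcal G_z$ then form the learning process of $\mathcal G_z$ on its own. Unless stated otherwise, time at $z$ is measured in visits to $z$.

A *slip* at $z$ is a choice of a non-optimal action there. A card in the urn of $a$ is *dirty* if it came from an error of $\mathcal G_{\zeta(a)}$, and *clean* otherwise. A clean card shows the mover's backward-induction value of $a$. An urn is *spoiled* if it has no clean card.

For an interval $I$, let $E_zI$ be the number of errors among the plays of $\mathcal G_z$ with index in $I$. Let $W_zI$ be the number of wild cards drawn at nodes of $\mathcal G_z$ during those plays. In almost sure statements, implied constants and $o(1)$ terms may depend on the sample path.

### A.1 Exploration and the effect of a wild card

**Lemma A.1.** *Let $a\in A_z$, and let $N_a(n)$ count the choices of $a$ in the first $n$ visits to $z$. Almost surely:*

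*(i) $a$ is chosen infinitely often, and for all large $k$ the wait from its $k$-th choice to the next is at most $k(\log k)^2$ visits;*

*(ii) $N_a(n)\ge n^{1/2-o(1)}$ and $W_z(0,n]\le n^{1/2+o(1)}$.*

*Proof.* Let $\bar u$ be the largest payoff in the game. Action $a$ is chosen if it draws a wild card above $\bar u$ and every other valuation is at most $\bar u$. After $k$ choices of $a$, this has conditional probability at least $\kappa/(k+1)$, where
$$\kappa=F_a((\bar u,\infty))\prod_{b\in A_z\setminus\{a\}}F_b((-\infty,\bar u])>0 .$$
So every wait is finite. The $k$-th exceeds $k(\log k)^2$ with probability at most $\exp(-\kappa\lfloor k(\log k)^2\rfloor/(k+1))$. This is summable, which proves (i).

By (i), the $k$-th choice occurs by visit $k^{2+o(1)}$, so $N_a(n)\ge n^{1/2-o(1)}$. The conditional probabilities of a wild card for $a$ in the first $n$ visits then sum to at most $n^{1/2+o(1)}$. By Lemma B.1, the same bound holds for the number of these wild cards. Sum over the actions of $\mathcal G_z$, noting that each node is visited at most $n$ times in $n$ plays. □

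The next lemma shows that, without spoiled urns, a wild card causes few errors.

**Lemma A.2.** *Assume (M2). Suppose that almost surely every urn in $\mathcal G_z$ is spoiled only finitely often. Then almost surely, for each $\eta>0$, all large $n$, and all integers $0\le s<n$,*
$$E_z(s,n]\le n^\eta\,(1+W_z(s,n]).$$
*In particular, $E_z(0,n]\le n^{1/2+o(1)}$.*

*Proof.* All counts in this proof refer to plays $s+1,\dots,n$ of $\mathcal G_z$. Write $W=W_z(s,n]$ and $\mu=m(n)$. For a node $y$ of $\mathcal G_z$, let $e_y$ count the errors of $\mathcal G_y$. Let $D_a$ count the choices of $a$ made while its urn contains a dirty card.

A card is present at no more than $\mu$ choices of its action. The cards present at the start are all gone after $\mu$ choices. Hence
$$D_a\le\mu\,(1+e_{\zeta(a)}).\tag{1}$$

Call a visit to $y$ *exposed* if every optimal action at $y$ has a dirty card in its urn. Consider a slip at which no wild card is drawn at $y$ and the chosen action has no dirty card. Every optimal action must then have been valued below its backward-induction value, so the visit is exposed. If $X_y$ counts exposed visits, it follows that
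$$e_y\le W+X_y+\sum_{a\in A_y}\bigl(D_a+e_{\zeta(a)}\bigr).\tag{2}$$

At an exposed visit with no spoiled urn at $y$, all actions at $y$ draw only clean cards with conditional probability at least $\rho=(2\mu^r)^{-|A|}$. An optimal action is then chosen, and this choice is counted in some $D_a$. Apply Lemma B.1, in visits to $y$, to the indicator of an optimal choice at an exposed visit. This gives
$$X_y\le C+\rho^{-1}\Bigl(2\sum_{a\in A_y}D_a+8\log n\Bigr).\tag{3}$$
Here $C$ is almost surely finite and does not depend on $s$ or $n$. It covers the visits with a spoiled urn and the initial visits excluded by Lemma B.1.

By (M2), both $\mu$ and $\rho^{-1}$ are $n^{o(1)}$. So (1)–(3) give
$$e_y\le n^{o(1)}\Bigl(1+W+\sum_{a\in A_y}e_{\zeta(a)}\Bigr),$$
uniformly in $s$. Since $e_y=0$ at terminal nodes, induction on height proves the first claim. The second follows from Lemma A.1. □

**Proposition 5.** *Assume (M2). Suppose that almost surely every urn in $\mathcal G$ is spoiled only finitely often. Then the probability of an error in period $t$ tends to zero.*

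*Proof.* Let $D$ be the depth and put $\gamma=3^{-D}$. Apply Lemma A.1 down the tree. Almost surely, for all large $t$, every action is taken at least $t^\gamma$ times in the first $t$ periods.

Let $T=\lfloor t^{\gamma/2}\rfloor$ and $I=(t-T,t]$. The probability that a wild card is drawn during $I$ is at most
$$o(1)+|A|\,T\,(t-T)^{-\gamma}=o(1).$$
It remains to show that almost surely, for all large $t$, an error in period $t$ requires a wild card in $I$. We may assume that no urn is spoiled during $I$.

Call a period *restless* if, given the urns at its start, an error without a wild card has positive probability. In a restless period of $I$, the conditional probability of an error is at least $\kappa'(2m(t)^r)^{-|A|}=t^{-o(1)}$. The constant $\kappa'>0$ comes from the tie-breaking lotteries.

Suppose a period of $I$ is not restless and has no wild card. Its play is a SPNE path, so only clean cards are added. Each urn already had a clean card, and discarded cards do not return. Hence the set of payoffs shown in each urn does not grow. Draws are with replacement, so the set of attainable valuations does not grow either. The next period is therefore not restless.

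Thus, if $I$ has no wild card and period $t$ is an error, every period of $I$ is restless. Lemma B.1 then gives at least $t^{\gamma/2-o(1)}$ errors in $I$. Lemma A.2 gives at most $t^{\gamma/4}$. These bounds are incompatible for large $t$. □

### A.2 Bursts of errors

Fix $d\ge3$ and write $L=L_d$. For $1\le h\le d-1$, let $\lambda_h=\ell_1/\ell_h$. Then $\lambda_1=1$, $\lambda_{d-1}=L$, and $\lambda_{h-1}=o(\lambda_h)$ for $h\geq2$. Each $\ell_h$ and $\lambda_h$ is eventually nondecreasing. For large $n$, each varies by a factor $1+o(1)$ on $[n/2,n]$, and by a factor at most $4$ on $[n^{1/3},n]$.

**Lemma A.3.** *Assume (M2) and $\liminf m(n)/L(n)\ge c>0$. Let $z$ have height at most $d-1$. Almost surely:*

*(i) every urn in $\mathcal G_z$ is spoiled only finitely often, and $E_z(0,n]\le n^{1/2+o(1)}$;*

*(ii) the number of $k\le n$ such that plays $k-m(k)+1,\dots,k$ of $\mathcal G_z$ are all errors is bounded if $c>1/2$, and is at most $n^{1/2-c+o(1)}$ if $c\le1/2$.*

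*Proof.* We prove the following statement by induction on $h\le d-1$. Parts (i) and (ii) come from the last step of the induction.

> $S(h)$: For every node $z$ of height at most $h$ and every $K>0$, almost surely $E_z(n-KL(n),n]=O(\lambda_h(n))$.

Terminal nodes have no errors. At height one all cards are clean, so a slip requires a wild card. By Lemma A.1, its conditional probability at visit $s$ is eventually at most $s^{-2/5}$. Count only slips at visits where this bound holds. By Lemma B.2(i), three such slips occur in $(n-KL(n),n]$ with probability $O(L(n)^3n^{-6/5})$. This is summable, so $S(1)$ holds.

Now assume $S(h-1)$, where $2\le h\le d-1$. Let $z$ be a decision node of height at most $h$.

*Step 1: few cards are dirty.* Consider any action in $\mathcal G_z$ after $n$ choices. For large $n$, the plays recorded in its urn are covered by at most $m(n)/L(n)+1$ blocks of $\lceil L(n)\rceil$ plays, each ending in $[n/2,n]$. By $S(h-1)$ and the lower bound on $m$, the fraction of dirty cards is
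$$O\bigl(\lambda_{h-1}(n)/L(n)\bigr)=O\bigl(\ell_{d-1}(n)/\ell_{h-1}(n)\bigr)=o(1).\tag{4}$$
So the urn is spoiled only finitely often, and Lemma A.2 gives
$$E_z(0,n]\le n^{1/2+o(1)}.\tag{5}$$

A slip at $z$ requires a wild or dirty card to be drawn. At a large visit $s$, every action at $z$ has been taken between $s^{1/3}$ and $s$ times. By (4), the conditional probability of a slip is $O(\ell_{d-1}(s)/\ell_{h-1}(s))$. It is therefore eventually at most
$$p(s)=\frac{\ell_h(s)^2}{\ell_{h-1}(s)},$$
a deterministic and eventually decreasing function. Call a slip *regular* if this bound held at its visit. Almost surely, all but finitely many slips are regular.

*Step 2: counting bursts.* Fix $\theta,K>0$. Say that a *burst* starts at visit $s$ if there is a slip at $s$ and at least $\theta\lambda_h(s)$ further slips in $(s,s+2KL(s)]$.

Put $j=\lceil\theta\lambda_h(s)\rceil$ and $w=\lfloor2KL(s)\rfloor$. Then $w/j=O(\ell_h(s))$, so
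$$\frac{e\,w\,p(s)}{j}=O\!\left(\frac{\ell_h(s)^3}{\ell_{h-1}(s)}\right)\le\exp\bigl(-(1-o(1))\,\ell_h(s)\bigr).$$
Given the first $s$ plays, Lemma B.2(i) bounds the probability of $j$ regular slips in the next $w$ visits by
$$\exp\bigl(-(1-o(1))\,\theta\lambda_h(s)\ell_h(s)\bigr)=s^{-\theta+o(1)}.\tag{6}$$
The $o(1)$ here is deterministic.

Let $\sigma_k$ be the visit of the $k$-th slip, a stopping time. For small $\eta>0$, let $B_k$ be the event that $k^{2-\eta}\le\sigma_k<\infty$ and the event estimated in (6) occurs with $s=\sigma_k$. Then
$$P(B_k)\le k^{-(2-\eta)\theta+o(1)}.$$
By (5), almost surely, for all large $k$ a burst at $\sigma_k$ implies $B_k$.

If $\theta>1/2$, these probabilities are summable for small $\eta$. So there are finitely many bursts.

If $\theta\le1/2$, put $\beta=1-(2-\eta)\theta+\eta>0$. The sum $\sum_k k^{-\beta}\mathbf 1_{B_k}$ has finite expectation. Hence, almost surely, only $O(J^\beta)$ of $B_1,\dots,B_J$ occur. By (5), there are at most $n^{1/2+o(1)}$ slips by visit $n$. Letting $\eta\downarrow0$ along a sequence shows that at most $n^{1/2-\theta+o(1)}$ bursts start by visit $n$.

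*Step 3: many errors require a burst.* Consider the plays of $\mathcal G_z$ in $(n-KL(n),n]$. Those using $a\in A_z$ form a block of at most $KL(n)+1$ consecutive plays of $\mathcal G_{\zeta(a)}$, ending at index $N_a(n)$. For large $n$ we have $N_a(n)\ge n^{1/3}$, so the block has length at most $5KL(N_a(n))$. By $S(h-1)$, it contains $O(\lambda_{h-1}(n))=o(\lambda_h(n))$ errors. Every remaining error of $\mathcal G_z$ involves a slip at $z$.

Let $\theta'>\theta$. For large $n$, if the window has at least $\theta'\lambda_h(n)$ errors, it has at least $\theta\lambda_h(n)+1$ slips. The first of them starts a burst. Thus
$$E_z(n-KL(n),n]\ge\theta'\lambda_h(n)\ \Longrightarrow\ \text{a burst starts in }(n-KL(n),n].\tag{7}$$
Taking $\theta=1$ and $\theta'=2$ proves $S(h)$.

*Step 4: conclusion.* Take $h=d-1$, so that $\lambda_h=L$. Part (i) was proved in Step 1.

For (ii), take $K=c$ and $0<\theta<\theta'<c$. If $k$ is large and plays $k-m(k)+1,\dots,k$ are errors, then (7) applies with $n=k$. Each burst accounts for $O(L(n))$ values of $k\le n$. If $c>1/2$, choose $\theta>1/2$. Otherwise let $\theta\uparrow c$ along a sequence. Step 2 gives the claim in both cases. □

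**Theorem 6.** *Theorem 1 holds for every $r$ and $\phi$.*

*Proof.* Apply Lemma A.3 to each child of the root. By (i), the urns below the root are spoiled finitely often. By (ii), so are the urns at the root. Now apply Lemma A.2 and Proposition 5. □

### A.3 Failure below the threshold

**Theorem 7.** *Let $d\ge3$. Assume (M1) and $\limsup m(n)/L_d(n)\le c$, where $0\le c<1/(2r)$. In $\mathcal C_d$, almost surely, the first mover continues in at most $t^{2/(3-2rc)+o(1)}$ of the first $t$ periods.*

*Proof.* By continuity of the exponent, we may assume $\limsup m/L<c$. For a large horizon $n$, put $M=\lceil cL(n)\rceil$. Then $m(i)\le M$ for all $i\le n$. With all iterated logarithms evaluated at $n$, define
$$j_k=\Bigl\lceil\frac{\ell_1}{\ell_k\ell_{k+1}}\Bigr\rceil,\quad \beta_k=\frac12\qquad(1\le k\le d-2),$$
$$j_{d-1}=M,\quad\beta_{d-1}=\frac12+rc .$$
For large $n$, we have $j_1=1$ and $j_k\le M\le\ell_1$. Write $\mathcal G_k$ for the subgame at $z_k$. Every error of $\mathcal G_k$ pays at most $k$. We first prove the following for $1\le k\le d-1$.

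> $Q(k)$: For each $\eta>0$, almost surely for all large $n$, every block of at least $n^{\beta_k+\eta}$ consecutive plays among the first $n$ plays of $\mathcal G_k$ contains $j_k$ consecutive errors.

*Step 1: the last mover.* Stopping at $z_1$ requires a wild card. By Lemma A.1(ii), it happens at most $n^{1/2+o(1)}$ times in $n$ visits. By Lemma A.1(i), each wait for a stop that begins by visit $n$ then lasts at most $n^{1/2+o(1)}$ visits. This proves $Q(1)$.

*Step 2: lengthening the runs.* Assume $Q(k-1)$, where $2\le k\le d-1$. Call $i\le n$ a *trial* if play $i$ of $\mathcal G_{k-1}$ is the last of $j_{k-1}$ consecutive errors. The trial *succeeds* if the $i$-th choice to continue at $z_k$ is followed by $j_k$ consecutive stops there.

Just after a trial, the fraction of dirty cards in the urn for continuing at $z_k$ is at least
$$\frac{\min\{j_{k-1},m(i)\}}{m(i)}\ge\frac{j_{k-1}}M .$$
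This urn does not change while the mover stops. At each such visit, continuing is valued at most $k-1$ with probability at least $\frac12(j_{k-1}/M)^r$. Independently, stopping is valued at least $k$ with probability at least $F_{\rm stop}([k,\infty))>0$. So, for a constant $\kappa>0$, each trial succeeds with conditional probability at least
$$q=\bigl(\kappa\,(j_{k-1}/M)^r\bigr)^{j_k}.$$

Since $M/j_{k-1}\le\ell_{k-1}\ell_k$, we have $\log(1/q)\le(r+o(1))\,j_k\ell_k$. For $k\le d-2$, this bound is $o(\log n)$. For $k=d-1$, it is $(rc+o(1))\log n$. In both cases,
$$q\ge n^{-(\beta_k-\beta_{k-1})-o(1)}.$$

Let $R=\lceil n^{\beta_k-\beta_{k-1}+\eta}\rceil$. Each trial is decided before the next begins. Count trials that never occur as successes. By Lemma B.2(ii) and a union bound, the probability that some $R$ successive trials all fail is at most $ne^{-Rq/4}$. This is summable in $n$. So almost surely, for large $n$, any $R$ successive trials include a success.

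Now take a block $B$ of at least $n^{\beta_k+3\eta}$ plays among the first $n$ plays of $\mathcal G_k$. Suppose it has no $j_k$ consecutive stops at $z_k$. Then it has at least $\lfloor|B|/j_k\rfloor$ choices to continue. Omit the last one. For large $n$, the rest give at least $R\lceil n^{\beta_{k-1}+\eta}\rceil$ consecutive plays of $\mathcal G_{k-1}$, all among its first $n$.

By $Q(k-1)$, these plays include $R$ successive trials, and one succeeds. Its $j_k$ stops lie between two choices to continue in $B$, a contradiction. Since $\eta$ is arbitrary, $Q(k)$ follows.

*Step 3: trapping the first mover.* Fix $0<\eta<1/2-rc$, and now put $R=\lfloor n^{1/2-rc-\eta}/3\rfloor$. Call $i\in(n/2,n]$ a *trap* if play $i$ of $\mathcal G_{d-1}$ is the last of $M$ consecutive errors. By $Q(d-1)$, almost surely there are at least $R$ traps for all large $n$.

Let $S_i$ be the number of stops at the root before the $i$-th choice to continue, and put $x_i=\min\{S_i,n/2\}$. After a trap, every card for continuing shows at most $d-1$, while stopping pays $d$. Continuing therefore requires a wild card at the root. If $x_i\ge8$, then until the mover next continues, this has probability at most
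$$\frac1{i+1}+\frac1{S_i+1}\le\frac2{x_i}$$
in each period.

Say that the trap *holds* if $x_i<8$ or the next $\lceil x_i/8\rceil$ periods are all stops at the root. For $x_i\ge8$ we have $\lceil x_i/8\rceil\le x_i/4$. So each trap holds with conditional probability at least $1/2$. Count traps that never occur as holding. By Lemma B.2(ii), more than $R/8$ of the first $R$ traps hold, except with probability at most $e^{-R/8}$. This is summable in $n$.

By Lemma A.1, $S_i\to\infty$, so the case $x_i<8$ does not arise for large $n$. While the number of stops is below $n/2$, each trap that holds multiplies it by at least $9/8$. After $O(\log n)$ such traps, each further one adds at least $n/16$ stops. Hence the $(n+1)$-th choice to continue comes after at least
$$\bigl(R/8-O(\log n)\bigr)\frac n{16}=n^{3/2-rc-\eta-o(1)}$$
periods. This holds almost surely for all large $n$. Inverting the bound and letting $\eta\downarrow0$ along a sequence proves the theorem. □

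*Remark.* When $\phi$ is the arithmetic mean, the constant $1/2$ is sharp for every $r$. Change the stopping payoff at $z_k$ to $-(r+1)^{d-k}$ and the final payoff to $0$. One dirty card among the $r$ draws now puts the mean below the stopping payoff. The same proof applies with $(j_{k-1}/M)^r$ replaced by $j_{k-1}/M$, and $rc$ by $c$.

### A.4 The matching bound

**Theorem 8.** *Theorem 3 holds for every $r$ and $\phi$.*

*Proof.* Let $V=V(t)$ count the optimal choices at the root in the first $t$ periods. By Lemma A.1, $V\to\infty$. By Lemma A.3(i), the subgames following the root have at most $t^{1/2+o(1)}$ errors in total during these periods. Fix an optimal root action $a$, and divide the periods into two classes.

First consider periods that begin with the urn of $a$ spoiled. Action $a$ is taken at most $V$ times. By Lemma A.3(ii), its urn is spoiled after at most $V^{1/2-c+o(1)}$ of these choices. By Lemma A.1(i), each following wait is at most $V^{1+o(1)}$. Including the finite initial wait, this class has at most $V^{3/2-c+o(1)}$ periods.

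Next consider the other periods, omitting the finitely many with an empty root urn. With conditional probability at least $2^{-|A|}m(t)^{-r}=t^{-o(1)}$, no wild card is drawn at the root and $a$ draws only clean cards. The chosen action is then either optimal or has a dirty card in its urn. By the counting argument for (1), there are at most $t^{1/2+o(1)}$ choices of the latter kind. By Lemma B.1, this class has at most $t^{o(1)}(V+t^{1/2})$ periods.

Adding the two classes gives
$$t\le V^{3/2-c+o(1)}+t^{o(1)}\bigl(V+t^{1/2}\bigr).$$
Since $3/2-c\ge1$, it follows that $V\ge t^{2/(3-2c)-o(1)}$. All but $t^{1/2+o(1)}$ of these $V$ plays are SPNE paths, and $2/(3-2c)>1/2$. □

## B Concentration Lemmas

The following bounds are standard. Let $Y_1,Y_2,\dots$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_k)$. Put $p_k=E[Y_k\mid\mathcal F_{k-1}]$. Then
$$E[e^{Y_k}\mid\mathcal F_{k-1}]\le e^{2p_k},\qquad E[e^{-Y_k}\mid\mathcal F_{k-1}]\le e^{-p_k/2}.$$
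For sums over a fixed interval, iterated conditioning and Markov's inequality give
$$P\Bigl(\sum Y_k-2\sum p_k\ge x\Bigr)\le e^{-x},\qquad P\Bigl(\tfrac12\sum p_k-\sum Y_k\ge x\Bigr)\le e^{-x}.\tag{8}$$

**Lemma B.1.** *Almost surely, for all large $n$ and all integers $0\le s<n$, the sums over $s<k\le n$ satisfy*
$$\sum Y_k\le2\sum p_k+8\log n,\qquad \sum p_k\le2\sum Y_k+8\log n .$$

*Proof.* Take $x=4\log n$ in (8), sum over $s$, and apply the Borel–Cantelli lemma. □

**Lemma B.2.** *(i) If $p_k\le p$ for all $k\le w$, then $P(\sum_{k\le w}Y_k\ge j)\le(ewp/j)^j$ for every integer $j\ge1$.*

*(ii) If $p_k\ge q$ for all $k\le w$, then $P(\sum_{k\le w}Y_k\le wq/4)\le e^{-wq/4}$.*

*Proof.* Any $j$ specified indicators are all one with probability at most $p^j$, and $\binom wj\le(ew/j)^j$. This gives (i). For (ii), take $x=wq/4$ in the second inequality of (8). □
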